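# A Two-Labeling Proof of the Lower Bound for Adversarially Missing Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syed and Taskar gave a lower bound on the 0-1 loss of any learning algorithm whose label information is chosen by an adversary. They assume a finite example space, uniform convergence, and three conditions on the adversary: separability, $\gamma$-stability and reciprocity. Under the same assumptions we give a short proof that compares two fixed labelings. It raises the factor in the bound from $1/4$ to $1/2$ and the probability from $1/4-2\delta$ to $1/2-\delta$, and it needs only $m>1/\gamma$ examples. Neither $1/2$ can be increased. Our factor multiplies both main terms of the bound. The form in which $1/4$ multiplies only the first term follows when the regularizers have minimum at most zero, and is false in general.

## 1 Introduction

In the model of Syed and Taskar [1], a learner receives unlabeled examples and a function $R$ that penalizes their possible labelings. An adversarial labeler selects $R$. Their lower bound, Theorem 2 of [1], shows that no learner can be sure of doing much better than its worst-case regularized training loss.

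The only earlier proof we know is in the supplement to [1]. It uses a Chernoff bound to restrict attention to typical samples and selects a worst-case labeling. It then revises that labeling, example by example, against the conditional distribution of the learner's predictions. Finally it applies a reverse Markov inequality to the ambiguous part of the sample.

We replace these steps with one pointwise inequality: the losses under two suitable labelings add up to at least the loss under any permitted label. The two labelings depend on neither the learner nor the data distribution.

The idea of using stability and reciprocity to make the labeler behave identically under different labelings is from [1]. Comparing two indistinguishable targets is Le Cam's two-point method [2], which appears in learning theory as the method of induced distributions of Kearns and Li [3]. Adding two 0-1 losses to obtain a factor $1/2$ is also standard; see [4, Theorem 5.5] for a recent use in another model. What we add is the application of this method to the bound of [1], and the observation that stability can be iterated, which removes the Chernoff bound.

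## 2 Preliminaries

The model and assumptions below are those of [1]. The example set $\mathcal X$ and label set $\mathcal Y$ are finite. Each parameter $\theta\in\Theta$ defines a classifier $h_\theta$, and throughout $L(\theta,x,y)=\mathbf 1\{h_\theta(x)\ne y\}$ is the 0-1 loss.

For $\mathbf x\in\mathcal X^m$, let $\mathbf p_{\mathbf x}$ be its empirical distribution. For a *labeling function* $h:\mathcal X\to\mathcal Y$, put $h(\mathbf x)=(h(x_1),\dots,h(x_m))$, and let $\mathcal D_{\mathcal X}\cdot h$ be the law of $(x,h(x))$ when $x\sim\mathcal D_{\mathcal X}$. With $\Delta$ the set of distributions on $\mathcal Y$, the training loss under a *soft labeling* $\mathbf q\in\Delta^m$ is
$$E_{\mathbf x,\mathbf q}[L(\theta,x,y)]=\frac1m\sum_{i=1}^m\sum_{y\in\mathcal Y}\mathbf q_i(y)\,L(\theta,x_i,y).$$
A labeling $\mathbf y\in\mathcal Y^m$ is viewed as a vector of point masses.

Given a training set $(\mathbf x,\mathbf y)$, the labeler picks a *label regularization function* $R:\Delta^m\to\mathbb R\cup\{\infty\}$ from a nonempty family $\mathcal R(\mathbf x,\mathbf y)$. A possibly randomized learning algorithm then outputs $A(\mathbf x,R)\in\Theta$. The lower bound concerns the quantity
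$$G(\theta,\mathbf x,R)=\max_{\mathbf q\in\Delta^m}\big(E_{\mathbf x,\mathbf q}[L(\theta,x,y)]-R(\mathbf q)\big)+\min_{\mathbf q\in\Delta^m}R(\mathbf q).$$
As is implicit in [1], this expression is taken to be well defined; in particular, no $R$ is identically $\infty$. Substituting a minimizer of $R$ into the first term shows that $G\ge0$.

**Definition 1 (Uniform Convergence).** The loss has *$\epsilon$-uniform convergence* if, for every distribution $\mathcal D$ and $\delta\in(0,1)$, a sample $(\hat{\mathbf x},\hat{\mathbf y})\sim\mathcal D^m$ satisfies
$$\sup_{\theta\in\Theta}\big|E_{\mathcal D}[L(\theta,x,y)]-E_{\hat{\mathbf x},\hat{\mathbf y}}[L(\theta,x,y)]\big|\le\epsilon(\delta,m)$$
with probability at least $1-\delta$.

**Assumption 1 ($\infty$-Separability).** Each $R\in\mathcal R(\mathbf x,\mathbf y)$ has *label sets* $\{Y_x\subseteq\mathcal Y:x\in\mathcal X\}$ such that $R(\mathbf q)<\infty$ exactly when $\operatorname{supp}(\mathbf q_i)\subseteq Y_{x_i}$ for all $i$.

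**Assumption 2 ($\gamma$-Stability).** Let $g$ be a labeling function and let $\|\mathbf p_{\mathbf x}-\mathbf p_{\mathbf x'}\|_\infty\le\gamma$. Each $R\in\mathcal R(\mathbf x,g(\mathbf x))$ has a counterpart $R'\in\mathcal R(\mathbf x',g(\mathbf x'))$ with
$$\{h:R(h(\mathbf x))<\infty\}=\{h:R'(h(\mathbf x'))<\infty\}.$$

**Assumption 3 (Reciprocity).** If $R\in\mathcal R(\mathbf x,\mathbf y)$ and $R(\mathbf y')<\infty$, then $R\in\mathcal R(\mathbf x,\mathbf y')$.

The label set of an example absent from $\mathbf x$ has no effect on $R$, and we take it to be $\mathcal Y$. Then all label sets are nonempty, and $\{h:R(h(\mathbf x))<\infty\}=\prod_{x\in\mathcal X}Y_x$. A nonempty product determines its factors, so the equality in Assumption 2 says that *$R$ and $R'$ have the same label sets*.

## 3 Theorems 1 and 2

As a warm-up, consider one example with two permitted labels. By reciprocity, the labeler can send the same $R$ whichever label is correct. Every prediction misses at least one of the two labels, so one of them is missed with probability at least $1/2$. The proof below applies this reasoning to all examples at once.

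**Theorem 1.** *Let $\mathcal X$ be finite, let $\mathcal R$ satisfy Assumptions 1, 2 and 3, and let the 0-1 loss have $\epsilon$-uniform convergence. Let $m>1/\gamma$. For every learning algorithm $A$ and data distribution $\mathcal D_{\mathcal X}$ there is a labeling function $h^\ast$ with the following property. If $\mathcal D=\mathcal D_{\mathcal X}\cdot h^\ast$ and $(\hat{\mathbf x},\hat{\mathbf y})\sim\mathcal D^m$, then with probability at least $\frac12-\delta$,*
$$E_{\mathcal D}[L(\hat\theta,x,y)]\ \ge\ \tfrac12\,G(\hat\theta,\hat{\mathbf x},R)-\epsilon(\delta,m),\tag{1}$$
*where $\hat\theta=A(\hat{\mathbf x},R)$, for some $R\in\mathcal R(\hat{\mathbf x},\hat{\mathbf y})$ that depends only on $\hat{\mathbf x}$.*

*Proof.* Fix any labeling function $g$, any $\mathbf x^0\in\mathcal X^m$ and any member of $\mathcal R(\mathbf x^0,g(\mathbf x^0))$, and let $\{Y_x\}$ be its label sets. Every $\mathbf x\in\mathcal X^m$ can be reached from $\mathbf x^0$ by changing one entry at a time. Each change moves the empirical distribution by at most $1/m<\gamma$. Applying Assumption 2 at each step gives an $R_{\mathbf x}\in\mathcal R(\mathbf x,g(\mathbf x))$ with the same label sets $\{Y_x\}$.

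For each $x$, choose $h_1(x),h_2(x)\in Y_x$, distinct whenever $|Y_x|>1$. By Assumption 3,
$$R_{\mathbf x}\in\mathcal R(\mathbf x,h_1(\mathbf x))\cap\mathcal R(\mathbf x,h_2(\mathbf x)).\tag{2}$$
For all $\theta$, $x$ and $y\in Y_x$ we have
$$L(\theta,x,y)\le L(\theta,x,h_1(x))+L(\theta,x,h_2(x)),$$
because either $y=h_1(x)$, or $h_1(x)\ne h_2(x)$ and the right side is at least $1$. Average this over any $\mathbf q$ with $R_{\mathbf x}(\mathbf q)<\infty$. Since $R_{\mathbf x}(\mathbf q)\ge\min R_{\mathbf x}$, we obtain
$$G(\theta,\mathbf x,R_{\mathbf x})\le E_{\mathbf x,h_1(\mathbf x)}[L(\theta,x,y)]+E_{\mathbf x,h_2(\mathbf x)}[L(\theta,x,y)].\tag{3}$$

Now draw $\hat{\mathbf x}\sim\mathcal D_{\mathcal X}^m$ and let $\hat\theta=A(\hat{\mathbf x},R_{\hat{\mathbf x}})$. By Eq. (3), at least one of the two events
$$E_{\hat{\mathbf x},h_j(\hat{\mathbf x})}[L(\hat\theta,x,y)]\ge\tfrac12\,G(\hat\theta,\hat{\mathbf x},R_{\hat{\mathbf x}}),\qquad j=1,2,\tag{4}$$
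always occurs. Fix a $j$ whose event has probability at least $1/2$, over the sample and the randomness of $A$, and set $h^\ast=h_j$. By Eq. (2), the labeler may send $R_{\hat{\mathbf x}}$. By Definition 1, outside an event of probability at most $\delta$, the left side of Eq. (4) is at most $E_{\mathcal D}[L(\hat\theta,x,y)]+\epsilon(\delta,m)$. This proves Eq. (1). ∎

The bound of Syed and Taskar follows by weakening the constants.

**Corollary 1 (cf. [1, Theorem 2]).** *In Theorem 1, replace the condition $m>1/\gamma$ by $m\ge\frac1{2\gamma^2}\ln\frac{|\mathcal X|}{\delta}$. Then Eq. (1), with $\frac14$ in place of $\frac12$, holds with probability at least $\frac14-2\delta$. On the same event, whenever $\min R\le0$,*
$$E_{\mathcal D}[L(\hat\theta,x,y)]\ge\frac14\max_{\mathbf q\in\Delta^m}\big(E_{\hat{\mathbf x},\mathbf q}[L(\hat\theta,x,y)]-R(\mathbf q)\big)+\min_{\mathbf q\in\Delta^m}R(\mathbf q)-\epsilon(\delta,m).\tag{5}$$

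*Proof.* There is nothing to prove unless $\delta<1/8$. In that case $\ln(|\mathcal X|/\delta)>2$, so $m^2\ge m>1/\gamma^2$ and Theorem 1 applies. The first claim follows from $G\ge0$. The second follows because $\frac14\min R\ge\min R$ when $\min R\le0$. ∎

The bound in [1] is displayed in the form of Eq. (5), with no condition on $\min R$. If its factor $1/4$ is read as covering both the maximum and the minimum, Corollary 1 proves it without restriction. If the factor covers only the maximum, the unrestricted statement is false. To see this, let every $\mathcal R(\mathbf x,\mathbf y)$ consist of the constant function $R\equiv4$. All three assumptions hold, yet the right side of Eq. (5) is at least $3-\epsilon(\delta,m)$ and the left side is at most $1$.

The condition $\min R\le 0$ is also what justifies the passage from Eq. (9) to Eq. (10) in the supplement to [1]. It amounts to a normalization, since replacing each $R$ by $R-\min R$ preserves $G$ and all three assumptions.

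We next show that the short argument loses nothing in the constants.

**Theorem 2.** *Theorem 1 becomes false if either the factor $\frac12$ in Eq. (1) or the $\frac12$ in the probability is replaced by a larger constant.*

*Proof.* Let $\mathcal Y=\{0,1\}$, let $\mathcal D_{\mathcal X}$ be uniform on $N=|\mathcal X|$ examples, and let the parameters realize all $2^N$ classifiers. Let every $\mathcal R(\mathbf x,\mathbf y)$ consist of $R\equiv0$. The three assumptions hold, and $G\equiv1$. There are finitely many classifiers, so for fixed $N$ and $\delta$ we may take $\epsilon(\delta,m)\to0$ as $m\to\infty$.

Let $A$ output a uniformly random classifier. Whatever $h^\ast$ is, the true loss $Z$ of this classifier is the average of $N$ independent fair bits.

To rule out a probability $c-\delta$ with $c>1/2$, take $N=1$, $\delta<c-1/2$, and $m$ so large that $\epsilon(\delta,m)<1/2$. Then Eq. (1) requires $Z=1$, which has probability $1/2<c-\delta$.

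To rule out a factor $1/2+2t$ with $t>0$, take $\delta=1/4$ and $N$ so large that $\Pr[Z\ge1/2+t]<1/4$. Once $\epsilon(\delta,m)\le t$, the strengthened bound holds with probability less than $1/4=1/2-\delta$. ∎

## 4 Analysis of Assumption 2

Iterating Assumption 2 shows how strong it is. If $m>1/\gamma$ and $|\mathcal X|\ge2$, each example is absent from some sample, so all the common label sets in the proof of Theorem 1 equal $\mathcal Y$. The two-labeling argument does not rely on this collapse. It also works when stability is required only among typical samples, which is how the proof in [1] uses it.

Let $\mathbf p$ be the probability vector of $\mathcal D_{\mathcal X}$, and let
$$T=\{\mathbf x\in\mathcal X^m:\|\mathbf p_{\mathbf x}-\mathbf p\|_\infty<\gamma/2\}.$$

**Theorem 3.** *Fix $\mathcal D_{\mathcal X}$. In the hypotheses of Theorem 1, require Assumption 2 only for $\mathbf x,\mathbf x'\in T$, and replace $m>1/\gamma$ by $m\ge\frac2{\gamma^2}\ln\frac{2|\mathcal X|}{\delta}$. Then for every $A$ there is an $h^\ast$ for which the conclusion of Theorem 1 holds with probability at least $\frac12-\frac32\delta$.*

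*Proof.* By Hoeffding's inequality [5], an average of $m$ independent $[0,1]$-valued variables deviates from its mean by $t$ or more with probability at most $2e^{-2mt^2}$. Hence
$$\Pr[\hat{\mathbf x}\notin T]\le2|\mathcal X|e^{-m\gamma^2/2}\le\delta.$$

Follow the proof of Theorem 1 with $\mathbf x^0\in T$. Every $\mathbf x\in T$ has $\|\mathbf p_{\mathbf x}-\mathbf p_{\mathbf x^0}\|_\infty<\gamma$, so one application of Assumption 2 gives $R_{\mathbf x}$. Eqs. (2) and (3) then hold on $T$. Outside $T$, let the labeler make any permitted choice.

The two events in Eq. (4), each restricted to $\{\hat{\mathbf x}\in T\}$, cover that event. One of them therefore has probability at least $(1-\delta)/2$, and Definition 1 costs a further $\delta$. ∎

This weaker assumption does permit proper label sets. For instance, let $\mathcal R(\mathbf x,\mathbf y)$ consist of all $\{0,\infty\}$-valued functions of the form in Assumption 1 that vanish at $\mathbf y$. Assumptions 1 and 3 hold. If every example has probability at least $\gamma/2$, then every sample in $T$ contains every example, and keeping the label sets unchanged verifies Assumption 2 on $T$.
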